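# Alignment Complexity of Zero-Respecting Subgradient Methods for Averaging in Dynamic Time Warping Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** DTW Barycenter Averaging (DBA) and the stochastic subgradient (SSG) algorithm average $N$ time series by repeatedly aligning them with a candidate solution. This article asks how many alignments a better subgradient method could save. We consider zero-respecting methods, which change an element of a given initial solution only after it has received a nonzero subgradient entry. For large $N$ and any prescribed bound on the iterates, we construct univariate instances on which every such method needs more than $1/24$ of the alignments of a run of DBA to come within a factor two of its Fréchet variation. For methods that move no element by more than a tenth of the data amplitude, we also determine the worst-case cost of satisfying the necessary conditions of optimality up to a small relative residual $\delta$. For large $N$, it is $\Theta(\min\{N/\delta,\ \nu/\delta^2\})$ alignments, where $\nu\ge41$ bounds the valences of the warping paths. Within this class and for fixed $\nu$, the better of DBA and SSG is therefore optimal up to a constant factor.

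## 1 Introduction

A standard way to average time series $x^{(1)},\dots,x^{(N)}$ under the dynamic time warping (DTW) distance is to minimize the Fréchet function
$$F(z)=\frac1N\sum_{k=1}^N \operatorname{dtw}^2\big(z,x^{(k)}\big)$$
over all time series $z$ of a given length. Schultz and Jain [11] derived necessary conditions of optimality for this problem. They showed that the DBA algorithm [10] is a subgradient method that reaches these conditions in finitely many steps. They also proposed the SSG algorithm, which updates its solution after every alignment. In their experiments on large samples, SSG typically matched the Fréchet variation of DBA with five to ten times fewer alignments. They suggested more elaborate nonsmooth methods as a next step.

There is reason to hope for much larger savings. For averages of $N$ smooth functions, variance reduction improves on batch gradient descent by a factor of order $\sqrt N$ [6]. This article shows that no such guarantee exists for zero-respecting methods of bounded radius in DTW spaces. A method is zero-respecting if it leaves an element of the initial solution unchanged until some subgradient is nonzero there. Its radius is the largest amount by which it changes an element, for data in $[-1,1]$. The contributions are:

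(i) For large $N$ and every prescribed radius, there are instances on which no zero-respecting method is more than 24 times faster than DBA, even if it may return twice the variation (Theorem 3.1).

(ii) For large $N$, small $\delta$, and a valence bound $\nu\ge41$, zero-respecting methods of radius at most $1/10$ need $\Omega(\min\{N/\delta,\nu/\delta^2\})$ alignments in the worst case to reach relative residual $\delta$ (Theorem 3.2).

(iii) DBA attains the first term of this bound. SSG attains the second for fixed $\nu$, and a mini-batch variant attains it for all $\nu$ (Theorem 4.1).

The lower bounds hold for every single run. They remain valid if the method knows the whole sample and chooses its step sizes and its order of visits in the best possible way. The results have two implications:

1. Theoretical implication: Within the class in (ii), batch averaging is optimal up to a sample size of order $\nu/\delta$, and stochastic averaging is optimal beyond it. There is no intermediate regime in which a third method has a better order of complexity.

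2. Practical implication: The advantage of SSG over DBA depends on the data and does not follow from a large sample size alone. Our constants are large, so the results concern worst-case growth rates and do not predict running times on benchmarks.

Section 2 fixes the model and reviews earlier work. Section 3 presents the lower bounds, Section 4 the matching algorithms, and Section 5 the conclusions. All proofs are in the appendix.

## 2 Background and Related Work

This section recalls the subgradients of the Fréchet function, defines the methods under study, and credits the ideas we build on.

### 2.1 Alignments and Subgradients

All time series are univariate. A *warping path* between $z\in\mathbb R^n$ and $x\in\mathbb R^m$ is a sequence of points $(i,j)$ that leads from $(1,1)$ to $(n,m)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. A point $(i,j)$ *aligns* $z_i$ with $x_j$ at cost $(z_i-x_j)^2$. The least total cost of a warping path is $\operatorname{dtw}^2(z,x)$. The *valence* of $z_i$ is the number of elements aligned with it.

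We fix an arbitrary *alignment routine*, that is, a function that assigns an optimal warping path to each pair $(z,x)$. All results hold for every routine. Let $p^{(k)}$ be the path returned for $(z,x^{(k)})$, and let $V^{(k)}(z)$ be the diagonal matrix of its valences. We put
$$g^{(k)}_i(z)=\sum_{j:\,(i,j)\in p^{(k)}}\big(z_i-x^{(k)}_j\big),\qquad g=\frac1N\sum_{k} g^{(k)},\qquad V=\frac1N\sum_k V^{(k)} .$$
Up to a factor two, $g^{(k)}$ and $g$ are the subgradients used in [11], and we call them subgradients. Keeping the paths at $z$ fixed gives the majorization
$$F(z+u)\le F(z)+2g^{\mathsf T}u+u^{\mathsf T}Vu\qquad\text{for all }u\in\mathbb R^n. \tag{1}$$
One *epoch* of DBA performs $N$ alignments and moves to the minimizer $z-V^{-1}g$ of this bound. The guaranteed decrease is the *residual*
$$\rho(z)=g^{\mathsf T}V^{-1}g .$$
The residual vanishes exactly when $z$ and the returned paths satisfy the necessary conditions (C1) and (C2) of [11].

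**Definition 2.1.** Given an initial solution $z^{(0)}$, a time series $z$ is a *$\delta$-solution* if $\rho(z)\le\delta F(z^{(0)})$.

### 2.2 Zero-Respecting Runs

**Definition 2.2.** A *run* with $Q$ alignments consists of queries $(z^{(1)},k_1),\dots,(z^{(Q)},k_Q)$ and an output $z^{(Q+1)}$, where all $z^{(t)}$ have the length of $z^{(0)}$. The run is *zero-respecting* if, for all $t$ and $i$,
$$z^{(t)}_i\ne z^{(0)}_i\quad\Longrightarrow\quad g^{(k_s)}_i\big(z^{(s)}\big)\neq0\ \text{ for some } 1\le s<t .$$
Its *radius* is $\max_t\|z^{(t)}-z^{(0)}\|_\infty$.

A run is zero-respecting whenever $z^{(t)}-z^{(0)}$ is a sum of earlier subgradients, each multiplied by an arbitrary diagonal matrix. This covers the three algorithms of [11] with any step sizes. It also covers mini-batches, momentum, Adam, variance reduction, and proximal bundle methods. It does not cover gradient sampling, smoothing of the distance, restarts, or the compression steps of [8]. Some restriction is unavoidable, because an unrestricted method can read the sample and compute a mean without calling the routine.

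### 2.3 Related Work

**Complexity of averaging.** Computing an exact mean is NP-hard [4] and possible in time exponential in $N$ [2]. The closest earlier result is due to Brüning, Driemel, Ergür, and Röglin [3]. Building on Vattani's construction for $k$-means [13], they show that DBA can need exponentially many epochs on two time series in the plane. That bound concerns the exact termination of one algorithm. It does not apply to SSG, and it does not extend to a fixed tolerance $\delta$, which DBA reaches within $\lceil1/\delta\rceil$ epochs.

**Lower bounds in optimization.** The notion of a zero-respecting method comes from Carmon et al. [5]. Arjevani et al. [1] proved a bound of order $\delta^{-2}$, in our scaling, for smooth stochastic optimization. Their oracle reveals a new coordinate only through a rare, large gradient. For smooth finite sums, the optimal order is $N+\sqrt N/\delta$ [6, 9]. We borrow the rare, large gradient from [1], and the use of one block of coordinates per summand from lower bounds for finite sums such as that in [6].

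These constructions are free to design the objective function. Here every summand must be a squared DTW distance, and the error is measured against the entire variation $F(z^{(0)})$. The new ingredient is a sample in which one surplus oscillation per series can move freely and is needed at many places in turn.

**Upper bounds.** Our analysis of SSG follows the standard argument of Ghadimi and Lan [7]. Mini-batch $k$-means with a stopping tolerance is studied in [12].

## 3 Lower Bounds for the Sample Mean Problem

This section states the two lower bounds and describes the family of samples behind both.

### 3.1 Main Results

An *instance* consists of a sample and an initial solution $z^{(0)}$, all with elements in $[-1,1]$. Let $N_0=2\cdot10^8$. The first theorem uses the measure of the runtime experiments in [11], namely the number of alignments needed to match the variation of DBA.

**Theorem 3.1.** *For all integers $N,T\ge N_0$ and $R\ge1$, there is an instance with $N$ sample time series, and with lengths polynomial in $N$, $T$, and $R$, that has the following property. Let $z_{\rm DBA}$ be the solution of DBA after $3T$ epochs, that is, after $3NT$ alignments. Then the output $z$ of every zero-respecting run with radius at most $R$ and at most $NT/8$ alignments satisfies*
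$$F(z)>2F(z_{\rm DBA}).$$

The second theorem concerns the necessary conditions. A *box* is a product of closed intervals, which may be unbounded or consist of one point.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for all integers $N\ge N_0$ and $\nu\ge41$ and all $0<\delta\le c$, there are an instance with $N$ sample time series and a box $\mathcal B\ni z^{(0)}$ with the following properties:*

1. *DBA maps $\mathcal B$ into itself, and all valences on $\mathcal B$ are at most $\nu$.*
2. *A zero-respecting run has radius at most $1/10$ if and only if it stays in $\mathcal B$.*
3. *Every such run that outputs a $\delta$-solution performs at least $c\min\{N/\delta,\ \nu/\delta^2\}$ alignments.*

### 3.2 Construction of the Sample

Besides $N$ and $R$, the construction has positive integer parameters $K\le N$, $T$, and $r$ with
$$10^8\le K/r\le T. \tag{2}$$
Choose $K$ disjoint *groups* of $\lfloor N/K\rfloor$ sample indices each. Let $\pi=\lfloor N/K\rfloor/N$ and $M=12/(\pi r)$. Since $1/(2K)\le\pi\le1/K$, we have
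$$\pi rM=12,\qquad M\ge1.2\cdot10^9,\qquad rM^2\le576\,KT. \tag{3}$$
We work with elements in $[-3M,3M]$ and divide by $3M$ at the end. Commas denote concatenation, and $v^{[q]}$ denotes $q$ copies of $v$. The basic patterns are
$$a=\big(2201^{[5]},\,1001,\,200^{[5]},\,-1000,\,-2001\big),\qquad y^\circ=(2001,\,0,\,-2001).$$

**The sample.** A *short block* is the alternating sequence
$$a,\ M^{[r]},\ -a,\ (-M)^{[r]},\ a,\ M^{[r]},\ -a,\ \dots$$
stopped after the $T$-th copy of $\pm a$. A *long block* is the same sequence stopped after $T+2$ copies. With the *separators* $\sigma_b=(-1)^b\,3M$, we set
$$x^{(k)}=\big(\sigma_0,\ X_1,\ \sigma_1,\ \dots,\ X_K,\ \sigma_K\big),$$
where $X_b$ is long if $k$ is in group $b$, and short otherwise. We call the separators and the parts $(\pm M)^{[r]}$ the *peaks* of $x^{(k)}$.

**The initial solution.** Let $Z$ be the sequence $y^\circ,\ M^{[L]},\ -y^\circ,\ (-M)^{[L]},\ \dots$ stopped after the $T$-th copy of $\pm y^\circ$. We set
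$$z^{(0)}=\big(\sigma_0^{[L']},\ Z,\ \sigma_1^{[L']},\ \dots,\ Z,\ \sigma_K^{[L']}\big).$$
Let $m$ be the largest length of a sample time series, $\Lambda=mKT$, and $\Gamma=18(R+2)^2$. The lengths $L$ and $L'$ are
$$L=2\Lambda+\Gamma\big(T(3+2\Lambda)+m\big)+1,\qquad L'=2\Lambda+\Gamma\big(K(|Z|+2\Lambda)+m\big)+1 .$$

In any candidate solution, the positions of a copy of $Z$ form a *block*, and those of a copy of $\pm y^\circ$ form a *cell*. The constant parts of length $L$ or $L'$ are the *plateaus*.

When discussing an even-numbered cell of a block, we reverse all signs. With this convention, all $KT$ cells of $z^{(0)}$ equal $y^\circ$. A cell equal to $y^\circ$ is *fresh*.

### 3.3 Properties of the Sample

Define the long pattern $\tilde a=\big(a,\ M^{[r]},\ -a,\ (-M)^{[r]},\ a\big)$. For $y\in\mathbb R^3$, write $d(y)=\operatorname{dtw}^2(y,a)$ and $\tilde d(y)=\operatorname{dtw}^2(y,\tilde a)$.

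Let $S$ be a set of cells. A block is *lost* if all its cells are in $S$. We call $z$ *$(S,\lambda)$-regular* if

- $\|z-z^{(0)}\|_\infty\le3MR$,
- every cell $y$ outside $S$ satisfies $\|y-y^\circ\|_\infty\le0.3M$, and
- every plateau element that differs from its initial value lies in a lost block or within $\lambda$ positions of a cell in $S$.

The $(\emptyset,0)$-regular series form the box $\mathcal B$.

**Proposition 3.3.** *Let $z$ be $(S,\lambda)$-regular with $\lambda\le\Lambda$. Every optimal path between $z$ and $x^{(k)}$ has the following properties:*

*(a) Each cell outside $S$ is aligned optimally with one copy of $a$ or $\tilde a$, and with nothing else. At most one of these cells is aligned with $\tilde a$.*

*(b) Each plateau element that is aligned at positive cost lies in a lost block or within $\lambda+m$ positions of a cell in $S$.*

*(c) If $S=\emptyset$, then a cell of block $b$ is aligned with $\tilde a$ if and only if $k$ is in group $b$. This cell minimizes $\tilde d-d$ among the cells of block $b$.*

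The members of a group are identical series. For $z\in\mathcal B$, the routine therefore selects the same cell in (c) for all of them. We call it the *host* of block $b$.

A fresh cell that is aligned with $a$ has subgradient zero. Hence one alignment permits a change in at most one further cell. The next result shows that a block contributes to the residual until all its cells have changed.

**Proposition 3.4.** *If $z\in\mathcal B$ and block $b$ contains a fresh cell, then $|g_i(z)|>1/2$ at some position $i$ of the host of block $b$.*

The mechanism is as follows. The host is, up to a small error, a cell with the largest
$$\operatorname{drop}(y)=\max_{i\le j}\,(y_i-y_j).$$
The peaks of $\tilde a$ pull $y_1$ up and $y_3$ down. This moves the element $1001$ from $y_1$ to $y_2$, which in turn moves $-1000$ from $y_2$ to $y_3$. The second move reduces the drop, and a fresh cell becomes the host. DBA carries out this process in all blocks in parallel.

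**Proposition 3.5.** *DBA maps $\mathcal B$ into itself. After $3T$ epochs from $z^{(0)}$, its variation is at most $1.041\cdot10^6\,KT$.*

## 4 Optimal Mean Algorithms

This section shows that Theorem 3.2 is tight. Let $\mathcal B\ni z^{(0)}$ be any box that DBA maps into itself, for example $\mathbb R^n$. Let $\Pi$ clip each element to its interval in $\mathcal B$. Suppose that all valences on $\mathcal B$ are at most an integer $\nu$. We consider two stochastic algorithms, each performing $J$ updates.

**SSG.** Draw $k$ uniformly and set $z\leftarrow\Pi\big(z-\eta\,g^{(k)}(z)\big)$, where $\eta=1/(\nu\sqrt J)$.

**Scaled mini-batch SSG.** Draw two independent batches of $\nu J$ independent uniform indices. Let $\hat V$ be the average of $V^{(k)}(z)$ over the first batch and $\hat g$ the average of $g^{(k)}(z)$ over the second. Set $z\leftarrow\Pi\big(z-\tfrac15\hat V^{-1}\hat g\big)$.

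Both algorithms output one of their $J$ query points, chosen uniformly at random. Like DBA, they are zero-respecting and stay in $\mathcal B$.

**Theorem 4.1.** *Under these assumptions, let $0<\delta\le1$.*

1. *DBA finds a $\delta$-solution with at most $N\lceil1/\delta\rceil$ alignments.*
2. *SSG with $J=\lceil64\nu^2/\delta^2\rceil$ outputs a $\delta$-solution with probability at least $3/4$.*
3. *Scaled mini-batch SSG with $J=\lceil28/\delta\rceil$ does the same with $2\nu J^2=O(\nu/\delta^2)$ alignments.*

Together with Theorem 3.2, this gives the complexity $\Theta(\min\{N/\delta,\nu/\delta^2\})$ for zero-respecting methods confined to such a box, in the parameter range of that theorem. The dependence on the valence cannot be removed: once $\nu\ge N\delta$, no method in the class improves on the bound for DBA by more than a constant factor.

## 5 Conclusion

For zero-respecting methods of radius at most $1/10$ and a fixed valence bound, DBA and SSG together already achieve the optimal worst-case order of alignments. For any larger prescribed radius, the speedup over DBA in reaching a given variation can still be as small as a constant.

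The results have three limitations. The constants are large and have not been optimized. The initial solution is part of the construction and is longer than the sample time series. Finally, we do not know whether Theorem 3.2 holds for every prescribed radius, as Theorem 3.1 does. Methods that perturb or restructure the candidate solution are not zero-respecting, which makes them natural candidates for better guarantees.

## A Proofs

### A.1 Alignments of a Single Cell

**Lemma A.1.** *Let $y_1>y_2>y_3$ be the unique nearest entries of $y$ to $2201$, $200$, and $-2001$, respectively. Then the optimal paths between $y$ and $a$ are those that align each element of $a$ with exactly one entry, which is a nearest one.*

*Proof.* Since $a$ is nonincreasing, these assignments are warping paths. They attain the lower bound $\sum_j\min_i(y_i-a_j)^2$. Every other path costs more, because the entries of $y$ are distinct. ∎

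For $y^\circ$, the optimal path is unique and splits $a$ into parts of sizes $(6,6,1)$. The means of these parts are the entries of $y^\circ$. Thus the subgradient vanishes, and
$$d(y^\circ)=2\,(5\cdot200^2+1000^2)=2.4\cdot10^6. \tag{4}$$

**Lemma A.2.** *Let $\|y\|_\infty,\|y'\|_\infty\le2300$.*

*(a) If $\operatorname{drop}(y)\le\operatorname{drop}(y')-1$, then $\tilde d(y)-d(y)>\tilde d(y')-d(y')$.*

*(b) If $y_1-y_2\ge1$ and $y_2-y_3\ge1$, then every optimal path between $y$ and $\tilde a$ aligns the elements $M$ only with $y_1$ and the elements $-M$ only with $y_3$.*

*Proof.* For $i\le j$, there is a path that aligns every $M$ only with $y_i$, every $-M$ only with $y_j$, and each of the other 39 elements once. These 39 points cost at most $39\cdot4501^2<8\cdot10^8$. In any path, an element $M$ and an element $-M$ together cost at least $2M^2-2M\operatorname{drop}(y)$. Therefore
$$0\le\tilde d(y)-2rM^2+2rM\operatorname{drop}(y)\le 8\cdot10^8+2r\cdot2300^2<9\cdot10^8\,r.$$
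Moreover, $0\le d(y)\le13\cdot4501^2<3\cdot10^8$. The same bounds hold for $y'$. Part (a) follows because $2rM>1.2\cdot10^9\,r$.

In (b), any other alignment of a peak element raises its cost by at least $2M-4600>8\cdot10^8$ above its minimum. The path above with $(i,j)=(1,3)$ is then cheaper. ∎

If $\|y-y^\circ\|_\infty\le0.3M$, then $\|y\|_\infty\le0.31M$. Also $\|a\|_\infty\le0.01M$. A path that uses each element of $\tilde a$ once gives
$$\tilde d(y)\le2r(1.31M)^2+39(0.32M)^2<(4r+4)M^2\le4608\,KT. \tag{5}$$

**Lemma A.3.** *Let $\|y-y^\circ\|_\infty\le0.3M$ and $w\in\{a,\tilde a\}$. Let $v\in\{-M,\pm3M\}$ and $v'\in\{M,\pm3M\}$ be distinct. Extend both $y$ and $w$ by a nonempty left margin of copies of $v$ and a nonempty right margin of copies of $v'$. Then every optimal path between the extended series aligns left margin with left margin, $y$ with $w$, and right margin with right margin.*

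*Proof.* **1.** Suppose that a margin of $y$ is aligned at cost zero with a peak element of $\tilde a$. Either the left margin has value $-M$ and reaches the second peak, or the right margin has value $M$ and reaches the first. In both cases, this margin is also aligned with the whole opposite peak and a whole copy of $a$. The cost is at least $(4r+12)M^2$, so the path is not optimal by (5).

**2.** Now take an optimal path. Discard the points that join the two left margins or the two right margins. In each remaining point, replace a margin index by the nearest index of $y$ or $w$. After deleting repetitions, we obtain a warping path between $y$ and $w$.

A modified point that involves a peak element of $\tilde a$ had cost at least $4M^2$ by step 1, and now costs at most $(1.31M)^2$. Any other modified point had cost at least $(0.69M)^2$, and now costs at most $(0.32M)^2$. The margins can be added back at cost zero. By optimality, no point was modified. ∎

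### A.2 Optimal Warping Paths: Proof of Proposition 3.3

Let $p$ be an optimal path between $z$ and $x=x^{(k)}$. We consider the separator plateaus and the plateaus of blocks that are not lost. The *core* of such a plateau is obtained by removing $\lambda$ positions at both ends. Cores have their initial values. An *anchor* is a point $(i,j)$ of $p$ with $i$ in a core and $z_i=x_j$.

**1. Anchors exist.** A core without an anchor costs at least $M^2/2$ per position. For comparison, take a path that aligns the plateaus of $z^{(0)}$ with peaks of equal value and the cells with copies of $a$ or $\tilde a$. Evaluated at $z$, it has positive cost only at cells and at changed plateau elements. Any $u$ positions carry at most $u+m$ points, and each point costs at most $9(R+2)^2M^2=\Gamma M^2/2$.

For the whole series, $u\le K(|Z|+2\Lambda)$. By the choice of $L'$, every separator plateau has an anchor. The $K+1$ separators alternate in sign, so every anchor of the $b$-th separator plateau uses the $b$-th separator of $x$.

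The part of $p$ between two consecutive separator anchors is optimal for its endpoints, and the comparison path passes through both endpoints. For a block that is not lost, this part has $u\le T(3+2\Lambda)$. By the choice of $L$, every plateau of the block has an anchor.

**2. Decomposition.** Fix a block that is not lost, and choose any one anchor per plateau. Number the plateaus $0,\dots,T$, including the two separators. Number the corresponding peaks of $x$ from $0$ to $T$ in a short block, and from $0$ to $T+2$ in a long block. Let $\varphi(\tau)$ be the peak used by the anchor of plateau $\tau$.

The signs alternate, so $\varphi$ is strictly increasing and $\varphi(\tau)-\tau$ is even. In a short block, $\varphi(\tau)=\tau$. In a long block, $\varphi(\tau)-\tau$ jumps from $0$ to $2$ exactly once.

The anchors thus cut $p$ into one *piece* per cell. Each piece covers a copy of $a$ and parts of the adjacent peaks, except that a long block has one *long piece*, which covers $\tilde a$ instead. Every piece is optimal for its endpoints. Lemma A.3 applies to the pieces of cells outside $S$. This proves (a), and shows that these pieces have cost zero on the plateaus.

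**3. The long piece.** For cell $\tau$, let $\omega_\tau$ be the squared DTW distance between the part of $z$ in its piece and $(v,a,v')$. Here $v,v'$ are the initial values of the adjacent plateaus. Shortening a peak to one element does not increase the cost of a path. Hence a piece that is not long costs at least $\omega_\tau$. For a cell $y$ outside $S$, Lemma A.3 gives $\omega_\tau=d(y)$.

Suppose that the block of $x$ is long, and let $y$ be any cell of the block outside $S$. We can align $y$ with $\tilde a$, use paths of cost $\omega_\tau$ at all other cells, and align the rest of each peak with the anchor position at no cost. Comparing $p$ with this path shows that the long piece, say at cell $\tau^*$, costs at most
$$\omega_{\tau^*}+\tilde d(y)-d(y). \tag{6}$$
If $S=\emptyset$ and $y^*$ is cell $\tau^*$, this says $\tilde d(y^*)-d(y^*)\le\tilde d(y)-d(y)$. This proves (c).

**4. All anchors of a plateau use the same peak.** For separators and short blocks, this follows from steps 1 and 2. In a long block, suppose that a plateau has anchors in two peaks, and choose the earlier anchor in step 2. Then the next piece is the long one and contains the later anchor.

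Between the two anchors, the core is aligned with a whole peak of opposite sign and a copy of $\pm a$. This costs at least $(4r+12)M^2$. The rest of the piece costs at least $\omega_{\tau^*}$. Since the block has a cell outside $S$, this contradicts (5) and (6).

**5. Points of positive cost.** Consider the points of $p$ in a core that follow its last anchor. Suppose that two of them are $(i,j)$ and $(i+1,j)$. Delete $(i+1,j)$, shift the points from the last anchor through $(i,j)$ forward by one position of $z$, and reinsert the original anchor. The core is constant, so the result is a cheaper path. This is impossible.

Hence these points use distinct elements of $x$ and occupy at most the last $m$ positions of the core. The same argument applies before the first anchor. By step 4, all points between the first and last anchors have cost zero.

Thus a point of positive cost on the plateau lies within $\lambda+m$ positions of the cell on its side of the anchors. This cell is in $S$, either by step 2 or because its block is lost. The outer ends of the first and last plateaus have cost zero, because $x$ begins and ends with a separator. This proves (b). ∎

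### A.3 Subgradient at the Host: Proof of Proposition 3.4

We first record two estimates for $z\in\mathcal B$.

The DBA update of a cell entry is the mean of all elements aligned with it. Elements of $\pm a$ have absolute value at most $2201$. Peak elements contribute at most $\pi rM=12$ in absolute value, because $V_{ii}\ge1$. Hence
$$\big|z_i-g_i/V_{ii}\big|\le2213\qquad\text{at all cell positions } i. \tag{7}$$

Next, let $y$ be the host of block $b$, and index its positions by $1,2,3$. Let $h$ be the average subgradient at these positions over the series outside group $b$. All these series align $y$ with $a$. Let $f_i$ be $\pi$ times the sum of the peak elements that one member of group $b$ aligns with $y_i$. Then $|f_i|\le12$. If $\|y\|_\infty\le2300$, then (3) gives
$$|g_i-h_i+f_i|\le\pi\big((13+39)\cdot4501+2r\cdot2300\big)<0.01. \tag{8}$$
This estimate remains valid if the paths are kept fixed and $y$ is replaced by any vector of maximum norm at most $2300$. Under the hypothesis of Lemma A.2(b), we have $f=(12,0,-12)$.

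Now assume that block $b$ has a fresh cell and that $|g_i|\le1/2$ for $i=1,2,3$. Averages below refer to the series outside group $b$.

**1. The host has a large drop.** By (7), $\|y\|_\infty\le2214$. By (8), $|h_i|\le13$. All elements of $a$ are at least $-2001$, so every entry of $y$ is at least $-2014$. A fresh cell has drop $4002$. Proposition 3.3(c) and Lemma A.2(a) give indices $i<j$ with $y_i-y_j>4001$. Thus $y_i>1987$ and $y_j<-1787$.

**2. The host is decreasing.** Let $\mu$ be the average number of elements at most $200$ that are aligned with $y_i$. Let $\mu'$ be the average number of elements at least $200$ that are aligned with $y_j$. Then
$$13\ge h_i\ge1787\mu-5\cdot214,\qquad -13\le h_j\le-1987\mu'+214 .$$
It follows that $\mu+\mu'<3/4$. If $j=i+1$, every path would contribute at least one to the sum of the two counts. Hence $(i,j)=(1,3)$, and on average more than four copies of $200$ are aligned with $y_2$.

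If $y_2\ge1500$, then $h_2\ge4\cdot1300-5\cdot701>13$. If $y_2\le-1000$, then $h_2\le-4\cdot1200+1001<-13$. Therefore $-1000<y_2<1500$, and Lemmas A.1 and A.2(b) apply. From (8) we obtain
$$h_1\ge11,\qquad h_2\ge-1,\qquad h_3\ge-13 .$$
By Lemma A.1, the paths can differ only in whether $1001$ goes to $y_1$ or $y_2$, and whether $-1000$ goes to $y_2$ or $y_3$.

**3. The first move.** We have $h_1\le5(y_1-2201)+(y_1-1001)=6(y_1-2001)$, so $y_1\ge2001+11/6$. If $y_2\le1001$, then $h_2\le5(y_2-200)+(y_2+1000)=6y_2$. In either case, $y_2\ge-1/6$. Thus $y_1+y_2>2002$, and every path aligns $1001$ with $y_2$.

**4. The second move.** Now $h_2\le7y_2-1001$, so $y_2>142$. Thus $y_2+y_3>-2000$, and every path aligns $-1000$ with $y_3$. This gives $h_3=2y_3+3001<-573$, a contradiction. ∎

### A.4 The Trajectory of DBA: Proof of Proposition 3.5

By Proposition 3.3(b), DBA leaves the plateaus of any $z\in\mathcal B$ unchanged. Together with (7), this shows that it maps $\mathcal B$ into itself.

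All cells below satisfy the hypotheses of Lemmas A.1 and A.2(b), and their optimal paths to $a$ are unique. A cell other than the host moves to the means of the three parts of $a$. For the host, apply (8) at the updated cell with the paths fixed. Up to an error of $0.01$ per entry, the update is obtained by adding $(12,0,-12)$ to the sums of the three parts and then dividing by their sizes. This gives:

| Cell | Role | Sizes of the parts | Updated cell | Its drop |
|---|---|---|---|---|
| $(2001,\ 0,\ -2001)$ | host | $(6,6,1)$ | $(2003,\ 0,\ -2013)$ | $4016$ |
| $(2003,\ 0,\ -2013)$ | host | $(5,7,1)$ | $(2203.4,\ 143,\ -2013)$ | $4216.4$ |
| $(2203.4,\ 143,\ -2013)$ | host | $(5,6,2)$ | $(2203.4,\ 333.5,\ -1506.5)$ | $3709.9$ |
| $(2203.4,\ 333.5,\ -1506.5)$ | other | $(5,6,2)$ | $(2201,\ 333.5,\ -1500.5)$ | $3701.5$ |

Errors of $0.01$ do not affect the parts, so they do not accumulate. Call the last two updated cells *finished*. A fresh cell and the last cell of the table remain unchanged while they are not the host.

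Suppose that all cells of a block are fresh or finished, and that at least one is fresh. By Proposition 3.3(c) and Lemma A.2(a), the host is fresh. By the same results, it remains the host for three epochs, after which it is finished. Hence all cells are finished after $3T$ epochs.

We have $d(2201,333.5,-1500.5)=1\,035\,668$. For the other finished state, $d$ is larger by at most $102$. With (5), the variation is at most $(1.036\cdot10^6+4608)\,KT\le1.041\cdot10^6\,KT$. ∎

### A.5 Lower Bound on the Variation: Proof of Theorem 3.1

Take $K=N$ and $r=\lceil N/T\rceil$. Then $\min\{N,T/2\}\le K/r\le T$, so (2) holds. All lengths are polynomial in $N$, $T$, and $R$. Before division by $3M$, the bound on the radius is $3MR$.

Consider a zero-respecting run within this radius, with $Q\le NT/8$ alignments. We claim that there are sets $\emptyset=S_0\subseteq\dots\subseteq S_Q$ with $|S_t|\le t$ such that the first $t$ subgradients vanish outside

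- the cells in $S_t$,
- the plateau elements within $tm$ positions of these cells, and
- the blocks that are lost with respect to $S_t$.

The claim is trivial for $t=0$. If it holds for $t$, then $z^{(t+1)}$ is $(S_t,tm)$-regular with $tm\le\Lambda$, and all its cells outside $S_t$ are fresh. Obtain $S_{t+1}$ by adding the cell outside $S_t$ that the next query aligns with $\tilde a$, if there is one. Fresh cells aligned with $a$ have subgradient zero. Hence Proposition 3.3 gives the claim for $t+1$.

The output $z$ is therefore $(S_Q,Qm)$-regular. By Proposition 3.3(a), every sample series aligns at least $NT-Q-1$ fresh cells with $a$. From (4) and Proposition 3.5 follows
$$F(z)\ge2.4\cdot10^6\left(\tfrac78NT-1\right)>2.09\cdot10^6\,NT>2F(z_{\rm DBA}).\qquad∎$$

### A.6 Lower Bound on the Residual: Proof of Theorem 3.2

Let $\delta\le10^{-17}$, and choose
$$R=1,\quad T=\Big\lfloor\frac1{3\cdot10^8\,\delta}\Big\rfloor,\quad r_0=\Big\lfloor\frac{\nu-39}2\Big\rfloor,\quad K=\min\{N,r_0T\},\quad r=\lceil K/T\rceil .$$
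Then $r\le r_0$ and $\min\{N,T/2\}\le K/r\le T$, so (2) holds. Before division by $3M$, the bound on the radius is $0.3M$.

**1.** DBA maps $\mathcal B$ into itself by Proposition 3.5. By Proposition 3.3, the valences on $\mathcal B$ are at most $r$ on the plateaus and at most $2r+39\le\nu$ on the cells.

**2.** A run in $\mathcal B$ has radius at most $0.3M$. Conversely, all subgradients at points of $\mathcal B$ vanish on the plateaus. By induction, a zero-respecting run of radius at most $0.3M$ stays in $\mathcal B$.

**3.** In such a run, each subgradient is nonzero on at most one fresh cell. After $Q\le KT/2$ alignments, at most $Q$ cells of the output $z$ are not fresh. Hence at least $K/2$ blocks contain a fresh cell.

At cell positions, $V_{ii}\le13+\pi(2r+39)\le14$. Proposition 3.4 gives
$$\rho(z)\ge\frac K2\cdot\frac{1}{4\cdot14}=\frac K{112}.$$
By (4) and (5), $F(z^{(0)})\le2.5\cdot10^6\,KT$. Therefore
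$$\frac{\rho(z)}{F(z^{(0)})}\ge\frac1{2.8\cdot10^8\,T}>\delta .$$
A $\delta$-solution thus requires more than $KT/2$ alignments. Since $r_0\ge\nu/42$ and $T\ge1/(6\cdot10^8\delta)$, this is at least $c\min\{N/\delta,\nu/\delta^2\}$ for an absolute constant $0<c\le10^{-17}$. ∎

### A.7 Upper Bounds: Proof of Theorem 4.1

Write $F_0=F(z^{(0)})$. As a function of $z+u$, the right-hand side of (1) is a separable convex quadratic whose minimizer lies in $\mathcal B$. Clipping does not increase it. Thus (1) also bounds $F(\Pi(z+u))$. By the Cauchy–Schwarz inequality,
$$\frac1N\sum_k\|g^{(k)}(z)\|^2\le\nu F(z)\qquad\text{for } z\in\mathcal B. \tag{9}$$

**1. DBA.** An epoch at $z$ decreases $F$ by at least $\rho(z)$, and $F\ge0$. Hence one of the first $\lceil1/\delta\rceil$ query points is a $\delta$-solution.

**2. SSG.** Let $z^+$ be the update of $z$. From (1), (9), and $\rho(z)\le\|g\|^2$ follows
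$$\mathbb E\big[F(z^+)\mid z\big]\le(1+\eta^2\nu^2)F(z)-2\eta\rho(z).$$
Since $\eta^2\nu^2=1/J$, the expected variation never exceeds $3F_0$. Summing over the $J$ updates shows that the expected residual of the output is at most
$$\frac{4F_0}{2\eta J}=\frac{2\nu F_0}{\sqrt J}\le\frac{\delta F_0}4 .$$
Markov's inequality gives the assertion.

**3. Scaled mini-batch SSG.** Fix $z$ and a position $i$, and put $v=V_{ii}$. The valences lie in $[1,\nu]$ and $J\ge8$. The multiplicative Chernoff bound yields
$$\Pr\big[\hat V_{ii}<v/2\big]\le\exp(-Jv/8)\le\exp(-v)\le v^{-2}.$$
Since $\hat V_{ii}\ge1$, we obtain $\mathbb E\,\hat V_{ii}^{-2}\le5v^{-2}$. Jensen's inequality gives $\mathbb E\,\hat V_{ii}^{-1}\ge v^{-1}$. By (9), the variances of the entries of $\hat g$ sum to at most $F(z)/J$. The two batches are independent, so (1) gives
$$\mathbb E\big[F(z^+)\mid z\big]\le F(z)-\frac25\rho(z)+\frac15\Big(\rho(z)+\frac{F(z)}J\Big)=\Big(1+\frac1{5J}\Big)F(z)-\frac{\rho(z)}5 .$$
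The expected variation never exceeds $2F_0$. Summing shows that the expected residual of the output is at most $7F_0/J\le\delta F_0/4$. Markov's inequality completes the proof. ∎
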